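# The Extension Complexity of the Summed Start-up Costs of Several Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ units be scheduled over $T$ periods of equal length, with at least $d$ units online in every period. We study the convex hull of the feasible schedules together with their total start-up costs. For fixed $2\le d<k$ and all increasing, strictly concave start-up cost functions, its extension complexity is $T^{k-d}$ up to polylogarithmic factors. This includes identical units with the usual exponential costs. For $d=1$ and $k\ge3$, the exponent lies between $k-2$ and $k-1$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the linear-time separation known for one unit has no general counterpart for $k$ units that is fixed-parameter tractable in $k$.

## 1 Introduction

A thermal unit is more expensive to start the longer it has been offline. The way this dependence is modeled strongly affects the linear relaxation of a Unit Commitment problem (see Knueven et al., 2020, for a survey). One would therefore like to model it exactly, and with few inequalities.

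For a single unit this is possible. Brandenberg, Huber and Silbernagl (2015) describe the convex hull of the epigraph of the summed start-up costs, for concave cost functions, by *binary tree inequalities* (BTIs), which they separate in linear time. For exponential costs, the temperature model of Silbernagl et al. (2016) leads to an extended formulation with $O(T^2)$ inequalities (Silbernagl, 2016).

Brandenberg et al. close by proposing to study the total start-up costs of several units linked by the demand. Multi-unit inequalities have since been found for the problem with minimum up- and downtimes (Bendotti et al., 2018), which is strongly NP-hard but polynomial for a fixed number of units (Bendotti et al., 2019). For many units of different capacities, lower bounds for knapsack polytopes (Pokutta and Van Vyve, 2013) already apply to a single period. These results give no lower bound that grows with $T$ for a fixed number of units, and we know of no earlier superlinear one.

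We consider the simplest coupling: at least $d$ of $k$ units must be online in each period. Let $P(k,d,T)$ be the resulting polyhedron, defined in (1), and let $\operatorname{xc}$ denote the least number of inequalities in an extended formulation. For $2\le d<k$, equal period lengths and increasing, strictly concave start-up costs, we prove

$$
\left(\frac{T}{1792\,(k-d)^2\log T}\right)^{k-d}\;\le\;\operatorname{xc}P(k,d,T)\;\le\;O\big((kT)^{k-d}\log^2T\big)
$$

(Theorems 7 and 11). This limits the multi-unit approach in three ways:

- Each spare unit multiplies the size of an exact model by about $T$. Four identical units, two of which must be online, already need $\Omega(T^2/\log^2T)$ inequalities, whatever variables are added.
- The lower bound needs no ramping, no varying demand and no special choice of costs. The dependence on the offline time is responsible: with constant start-up costs, paths through the online patterns of each period give a formulation of size $O(4^kT)$.
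- Semidefinite formulations also need an exponent linear in $k-d$, and separation is W[1]-hard in $k$ (Corollaries 8 and 9).

The main new ingredient is a face of $P(k,d,T)$ on which the units act as registers and exchange bits without any spare register. This is what makes the exponent exact. Earlier results on the optimality of dynamic programming formulations for other polytopes (Aboulker et al., 2019; Faenza et al., 2022) do not determine the constant in the exponent.

The other tools have known sources. Our counting argument extends that of Kaibel and Weltge (2015) to large alphabets; Lee et al. (2015, Section 7) obtain related bounds by analytic methods. The upper bound combines a flow formulation of a dynamic program (Martin et al., 1990) with the relaxed comparators of Goemans (2015).

## 2 Preliminaries

There are $T\ge2$ periods $1,\dots,T$ of length one, and all units are online before period 1. Logarithms are binary. *Boundary* $e$ lies between periods $e$ and $e+1$, and $(a,b]$ denotes the set of periods $\{a+1,\dots,b\}$.

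The schedule of unit $i$ is a vector $v_i\in\{0,1\}^T$, with $v_i^t=1$ if the unit is online in period $t$. A *gap* of $v_i$ is a maximal interval $(a,b]$ of offline periods. The unit *stops* at $a$ and, if $b<T$, *starts* at $b$.

Each unit has a start-up cost function $\mathrm{CU}_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, which is always assumed to be nondecreasing and concave with $\mathrm{CU}_i(0)=0$. The usual choice is $V(1-e^{-\lambda L})+F$ for offline time $L>0$, where $V,\lambda>0$ and $F\ge0$. It is strictly concave. The summed start-up costs of unit $i$ are

$$
\mathrm{DCU}_i(v_i)=\sum_{\text{gaps }(a,b]\text{ of }v_i,\ b<T}\mathrm{CU}_i(b-a).
$$

We call $v=(v_1,\dots,v_k)$ *feasible* if $\sum_i v_i^t\ge d$ for all $t$, and put

$$
P(k,d,T)=\operatorname{conv}\Big\{(v,\mathrm{cu}) : v\text{ feasible},\ \mathrm{cu}\ge\sum_{i=1}^k\mathrm{DCU}_i(v_i)\Big\}.\tag{1}
$$

These are the feasible schedules of units with capacity $\overline P$ and minimum output at most $d\overline P/k$ under the constant demand $d\overline P$. A convex hull that also contains production variables, or one cost variable per unit, projects onto (1). Our lower bounds therefore apply to it as well.

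An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is its number of inequalities. A face is obtained by adding equations, so its extension complexity is at most that of the polyhedron.

The proofs rest on four observations:

1. Making one BTI per unit tight allows us to prescribe which gaps each unit may use (Section 3).
2. If the demand is tight as well, each start forces a simultaneous stop. Stopping times then carry information from one unit to another (Section 4).
3. A polytope that displays all pairs among $n$ digits from an alphabet of size $q$ has extension complexity at least $(q/2)^n$ (Section 5). The lower bounds follow (Section 6).
4. A dynamic program needs to remember only $k-d$ points in time, and concavity compresses its transitions (Section 7).

In Sections 3 to 6, all $\mathrm{CU}_i$ are strictly concave.

## 3 Faces from Binary Trees

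Let $B$ be a binary tree whose nodes are labeled $1,\dots,T$ from left to right. Write $p(t)$ for the parent of $t$, and $S(t)$ for the interval consisting of $t$ and its descendants. We use the following description of the points on a BTI.

**Proposition 1** (Brandenberg et al., 2015, Section 5). *Let $\mathrm{CU}_i$ be strictly concave. For each such tree $B$ there is a vector $\alpha_{i,B}$ with $\mathrm{DCU}_i(v_i)\ge\alpha_{i,B}\cdot v_i$ for all $v_i\in\{0,1\}^T$. Equality holds if and only if $v_i^t\le v_i^{p(t)}$ for all nodes $t$ other than the root.*

Each entry of $\alpha_{i,B}$ is an explicit signed sum of at most three values of $\mathrm{CU}_i$.

Two intervals are *separated* if at least one period lies between them. A family of nonempty intervals in $\{2,\dots,T-1\}$ is *compatible* if any two of its members are nested or separated.

**Lemma 2.** *Let $\mathcal G_1,\dots,\mathcal G_k$ be compatible families and $U$ a set of periods. Consider the feasible $v$ such that*

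- *every gap of $v_i$ belongs to $\mathcal G_i$, for each $i$, and*
- *exactly $d$ units are online in each period of $U$.*

*The corresponding points $(v,\sum_i\mathrm{DCU}_i(v_i))$ are the vertices of a bounded face of $P(k,d,T)$.*

*Proof.* We first build a tree $B_i$ in which every member of $\mathcal G_i$ has the form $S(t)$. Start with $J=\{1,\dots,T\}$. The maximal members of $\mathcal G_i$ properly contained in $J$ are pairwise separated, so they do not cover $J$. Take an uncovered period as the root, and continue with the intervals to its left and right. Each member of $\mathcal G_i$ stays inside one of the current intervals until it equals that interval.

By Proposition 1, the inequality $\mathrm{cu}\ge\sum_i\alpha_{i,B_i}\cdot v_i$ defines a bounded face. Its vertices are the feasible schedules, with their exact costs, that satisfy $v_i^t\le v_i^{p(t)}$ in each tree $B_i$. We pass to the subface on which each unit is online at the root of its tree.

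The periods adjacent to $S(t)$ are proper ancestors of $t$. On this subface, the gaps of $v_i$ are therefore exactly the intervals $S(t)$ with $v_i^t=0$ and $v_i^{p(t)}=1$. We exclude each $S(t)\notin\mathcal G_i$ by making the valid inequality $v_i^t\le v_i^{p(t)}$ tight. Finally, we make the demand inequalities tight on $U$. ∎

## 4 Moving Bits between Units

An offline unit stores a number, namely the time at which it stopped. If its permitted gaps are nested, it can be made to restart at a time that is any strictly decreasing function of this number. Decreasing functions alone cannot rearrange the bits of a number. With two online units, however, the choice of *which* one stops next stores one further bit, and the two can apply different functions.

To make this precise, let

$$
r=k-\max\{d,2\}\ge1,\qquad q=2^\beta\ge2,\qquad N=2q^2 .
$$

Consider $r$ registers holding binary words. Initially each holds a word of length $2\beta$; these words form the *input*. A *move* deletes the bit at a prescribed position of one register, the *source*, and inserts it at a prescribed position of another, the *target*. A *program* is a sequence of moves during which all lengths stay between $2\beta-1$ and $2\beta+1$. The lengths do not depend on the input.

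We read words as integers in $\{0,\dots,N-1\}$ and put $\bar x=N-1-x$. For a given move, let $\operatorname{bit}(x)$ be the bit deleted from the source word $x$, and $\operatorname{del}(x)$ the remaining word. Let $\operatorname{ins}_b(y)$ result from inserting $b$ into the target word $y$. For each $b\in\{0,1\}$,

$$
\operatorname{ins}_b\text{ is strictly increasing, and so is }\operatorname{del}\text{ on }\{x:\operatorname{bit}(x)=b\}.\tag{2}
$$

A bounded face *runs* a program if it has the following two properties. Its vertices correspond one-to-one to the inputs. For each register, stage of the program and word $x$, the indicator of "the register holds $x$ at this stage" agrees on the vertices with a linear function of $v$.

Our constructions for $d\ge2$ and $d=1$ share a common frame. Units $1,\dots,r$ represent the registers, and two further units $h_0,h_1$ are *helpers*. Any remaining unit $i$ has $\mathcal G_i=\emptyset$ and is always online. We use *windows* $s=0,\dots,m$, where window $s$ consists of the boundaries

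$$
\langle s,x\rangle=(2s+1)N+x,\qquad 0\le x<N .
$$

We assume $T\ge(2m+3)N$ and let $U=\{2N,\dots,(2m+1)N\}$. If the demand is tight on $U$, then

$$
\text{at each boundary in windows }1,\dots,m-1,\text{ equally many units start and stop.}\tag{3}
$$

Each register is *written* in window $0$ and *read* in window $m$. It is also read and then written once in each move involving it, in windows specified below. If register $j$ is written in window $s$ and next read in window $s'$, then $\mathcal G_j$ receives the intervals

$$
\big(\langle s,x\rangle,\langle s',\bar x\rangle\big]\tag{4}
$$

for all words $x$ of its current length. These intervals are nested. Intervals belonging to different pairs $(s,s')$ are separated, so $\mathcal G_j$ is compatible.

**Lemma 3.** *Let $d\ge2$. For every program with $M$ moves and every $T\ge(8M+5)N$, some face of $P(k,d,T)$ runs the program.*

*Proof.* Let $m=4M+1$, and give the moves four consecutive windows each. Consider a move with windows $s+1,\dots,s+4$, source $j$ and target $l$. If they hold $x$ and $y$, and $b=\operatorname{bit}(x)$, we intend the following events.

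| Boundary | Unit that starts | Unit that stops |
|---|---|---|
| $\langle s+1,\bar x\rangle$ | $j$ | $h_b$ |
| $\langle s+2,\bar y\rangle$ | $l$ | $h_{1-b}$ |
| $\langle s+3,\operatorname{ins}_b(y)\rangle$ | $h_{1-b}$ | $l$ |
| $\langle s+4,\operatorname{del}(x)\rangle$ | $h_b$ | $j$ |

Accordingly, $j$ is read in window $s+1$ and written in $s+4$, while $l$ is read in $s+2$ and written in $s+3$. For $c\in\{0,1\}$, the family of $h_c$ receives

$$
\begin{aligned}
&\big(\langle s+1,\bar x\rangle,\langle s+4,\operatorname{del}(x)\rangle\big]&&\text{for all source words }x\text{ with }\operatorname{bit}(x)=c,\\
&\big(\langle s+2,\bar y\rangle,\langle s+3,\operatorname{ins}_{1-c}(y)\rangle\big]&&\text{for all target words }y.
\end{aligned}
$$

By (2), the intervals in each line are nested. Those in the first line contain those in the second, and intervals of different moves are separated. Hence Lemma 2 provides a face. No unit has two permitted gaps with the same left end, so every stop determines that unit's next start.

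Take a vertex of the face. Exactly $k-d=r$ units are offline in period $2N$, and only the registers have permitted gaps containing this period. Thus each register stops in window $0$. The positions of these stops define an input.

We claim that before each move and after the last one, both helpers are online and each register has been offline since $\langle s_0,x\rangle$. Here $x$ is its current word and $s_0$ is the window in which it was last written. This holds initially. Assume it holds before the move above.

- In window $s+1$, the only start is that of $j$, at position $\bar x$. By (3), exactly one unit stops in this window, at the same position. Only $h_b$ has a permitted gap beginning there.
- In window $s+2$, the only start is that of $l$, at position $\bar y$. A helper must stop there, and $h_b$ is already offline. So $h_{1-b}$ stops.
- In window $s+3$, the only start is that of $h_{1-b}$, at position $\operatorname{ins}_b(y)$. Only $l$ can stop there.
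- In window $s+4$, the only start is that of $h_b$, at position $\operatorname{del}(x)$. Only $j$ can stop there.

This proves the claim. The starts in window $m$ are fixed by (4), so the input determines the vertex.

Conversely, for each input the schedule just described uses only permitted gaps. It has exactly $r$ units offline on $U$ and at most $r$ elsewhere, so it gives a vertex of the face.

Finally, a register $j$ written in window $s$ receives the word $x$ exactly if it stops at $e=\langle s,x\rangle$. It cannot start in that window, so the indicator of this event is $v_j^e-v_j^{e+1}$. ∎

For $d=1$, only one helper can be online while the demand is tight. The other one has to wait offline, which costs one register.

**Lemma 4.** *Let $d=1$. For every program with $M$ moves and every $T\ge(14M+5)N$, some face of $P(k,1,T)$ runs the program.*

*Proof.* Let $m=7M+1$, and give the moves seven consecutive windows each. In a move with windows $s+1,\dots,s+7$, the source is read in $s+2$ and written in $s+3$. The target is read in $s+4$ and written in $s+5$. Helper $h_c$ receives the *working* gaps

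$$
\begin{aligned}
&\big(\langle s+2,\bar x\rangle,\langle s+3,\operatorname{del}(x)\rangle\big]&&\text{for all source words }x\text{ with }\operatorname{bit}(x)=c,\\
&\big(\langle s+4,\bar y\rangle,\langle s+5,\operatorname{ins}_{c}(y)\rangle\big]&&\text{for all target words }y.
\end{aligned}
$$

Put $e_0=\langle s,0\rangle$, $e_1=\langle s+1,0\rangle$, $e_2=\langle s+6,0\rangle$ and $e_3=\langle s+7,0\rangle$. Helper $h_0$ also receives $(e_1,e_3]$ and $(e_2,e_3]$, and helper $h_1$ receives $(e_0,e_1]$ and $(e_0,e_2]$. After the last move, $h_1$ receives $(\langle m-1,0\rangle,\langle m,0\rangle]$.

The working gaps in each line are nested by (2), and the two lines are separated. All working gaps begin after $e_1$ and end before $e_2$. Gaps of the same helper from different moves are separated. The families are therefore compatible, and Lemma 2 provides a face.

At a vertex of this face, the registers and $h_1$ must be offline in period $2N$, which again defines an input. Suppose that a move begins with $h_0$ online, $h_1$ offline since $e_0$, and the registers as in the proof of Lemma 3. There are two cases. Either $h_1$ starts at $e_1$, and then $h_0$ is offline on $(e_1,e_3]$; or $h_1$ stays offline until $e_2$. In both cases one helper $h_c$ is the only online unit just after $e_1$, and the other is offline throughout $(e_1,e_2]$.

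When the source starts at $\langle s+2,\bar x\rangle$, helper $h_c$ must stop. This is permitted exactly if $c=\operatorname{bit}(x)$, so the case is determined. By (3), the source then stops at $\langle s+3,\operatorname{del}(x)\rangle$. Likewise the start of the target forces $h_c$ to stop, and the target stops at $\langle s+5,\operatorname{ins}_c(y)\rangle$.

If $c=0$, then $h_1$ replaces $h_0$ at $e_2$. In both cases $h_0$ replaces $h_1$ at $e_3$, which restores the initial situation. Thus each input yields exactly one vertex. The words are read off as in Lemma 3. ∎

**Proposition 5.** *If $T\ge112\,r^2q^2\beta$, then $P(k,d,T)$ has a bounded face with the following properties. Its vertices are indexed by $\xi\in\{0,\dots,q-1\}^{2r}$, and every function of two coordinates of $\xi$ agrees on the vertices with a linear function of $v$.*

*Proof.* Split each input word into two *digits* of $\beta$ bits, and call the digits $\xi_1,\dots,\xi_{2r}$. Two bits in different registers can be exchanged by two moves: insert the first next to the second, then move the second to the vacated position. Two digits can thus be exchanged by $2\beta$ moves.

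Go through all pairs $i<j$. If $\xi_i$ and $\xi_j$ lie in different registers, exchange $\xi_j$ with the digit that shares a register with $\xi_i$. This program has

$$
M\le2\beta\binom{2r}{2}\le4\beta r^2-2
$$

moves, so $(14M+5)N\le112\,r^2q^2\beta$. By Lemma 3 or Lemma 4, some face runs it.

Each pair of digits forms the word of some register at some stage. A function of that pair is therefore a linear combination of the indicators of this register's words. ∎

## 5 Counting Rectangles

The face of Proposition 5 has $q^{2r}$ vertices. We now show that listing them is optimal up to a factor of $4^r$.

We use the rectangle covering bound (Yannakakis, 1991; see also Fiorini et al., 2015). Let a polytope of positive dimension have an extended formulation of size $R$. Evaluate any finite set of nonnegative affine functions on the polytope at its vertices. Then the positive entries of the resulting matrix can be covered by $R$ submatrices that contain no zero.

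**Lemma 6.** *Let $Q$ be a set of $q\ge2$ elements, and let $n\ge2$. Suppose the vertices of a polytope are indexed by $\xi\in Q^n$, and every function of two coordinates of $\xi$ agrees on the vertices with an affine function. Then its extension complexity is at least $(q/2)^n$.*

*Proof.* For a tuple $A=(A_1,\dots,A_n)$ of subsets of $Q$, let

$$
H(\xi,A)=|\{i:\xi_i\in A_i\}|.
$$

For fixed $A$, the function $(H(\xi,A)-1)^2$ is a sum of functions of two coordinates. It thus extends to a nonnegative affine function on the polytope.

There are $(q\,2^{q-1})^n$ pairs $(\xi,A)$ with $H(\xi,A)=0$. Call a set $Z$ of such pairs *admissible* if $H(\xi,A')\ne1$ for all $(\xi,A),(\xi',A')\in Z$. The pairs of this kind inside a submatrix without zeros form an admissible set. It therefore suffices to show that $|Z|\le2^{qn}$ for every admissible $Z$.

We prove this for all $n\ge0$ by induction, the case $n=0$ being trivial. The *truncation* of a pair results from deleting $\xi_n$ and $A_n$. For $C\subseteq Q$, let $Z_C$ be the set of truncations of those $(\xi,A)\in Z$ with

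$$
A_n\subseteq C\quad\text{and}\quad \xi_n\notin C .
$$

For any two such pairs, the last coordinate does not contribute to $H(\xi,A')$. Hence $Z_C$ is admissible, and $|Z_C|\le2^{q(n-1)}$.

Fix a truncation $z$ of a member of $Z$. Let $\Phi$ be the set of all $(\xi_n,A_n)$ that complete $z$ to a member of $Z$, and let $X$ be the set of their first entries. Every second entry $A_n$ is disjoint from $X$, since otherwise two completions of $z$ would give $H=1$. Consequently, the map

$$
(\xi_n,A_n)\longmapsto C=A_n\cup(X\setminus\{\xi_n\})
$$

is injective on $\Phi$, as $A_n=C\setminus X$ and $\{\xi_n\}=X\setminus C$. Each $C$ in its image satisfies $z\in Z_C$. Summing over $z$ gives

$$
|Z|\le\sum_{C\subseteq Q}|Z_C|\le2^{qn}. \qquad ∎
$$

## 6 The Lower Bound

**Theorem 7.** *Let $d\ge1$ and $r=k-\max\{d,2\}\ge1$, and let all $\mathrm{CU}_i$ be strictly concave. Then*

$$
\operatorname{xc}P(k,d,T)\ge\left(\frac{T}{1792\,r^2\log T}\right)^{r}.
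$$

*The bound remains true if the schedules in (1) must also obey minimum up- and downtimes of at most $T/(224\,r^2\log T)$ periods.*

*Proof.* We may assume $T\ge448\,r^2\log T$, since otherwise the bound is less than one. Let $q=2^\beta\ge2$ be the largest power of two with $112\,r^2q^2\log T\le T$. Then $\beta\le\log T$ and

$$
q^2>\frac{T}{448\,r^2\log T}.\tag{5}
$$

Proposition 5 and Lemma 6 give a face of extension complexity at least $(q/2)^{2r}=(q^2/4)^r$. By (5), this is the claimed bound.

At each vertex of this face, every unit switches at most once per window. All its online and offline runs therefore have length at least $N=2q^2>T/(224\,r^2\log T)$. So the same polytope is a face of the restricted convex hull. ∎

The same face limits two other ways of working with $P(k,d,T)$. A *semidefinite formulation* of size $R$ represents a set as a linear image of an affine section of the cone of positive semidefinite $R\times R$ matrices.

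**Corollary 8.** *Under the assumptions of Theorem 7, and for fixed $k$, every semidefinite formulation of $P(k,d,T)$ has size $\Omega\big((T/\log^3T)^{(r-1)/4}\big)$.*

*Proof.* Let $n=2r-1$ and $f(z)=(n/2-\sum_iz_i)^2-1/4$, which is nonnegative on $\{0,1\}^n$. Consider the matrix with entries $f(z_{\xi_1},\dots,z_{\xi_n})$, indexed by $0\le\xi_1<\dots<\xi_n<q$ and $(z_0,\dots,z_{q-1})\in\{0,1\}^q$. For fixed odd $n$, its positive semidefinite rank is $\Omega((q/\log q)^{(n-1)/4})$ (Lee et al., 2015, Theorem 1.8, combined with Grigoriev's degree bound, stated there as Theorem 1.12).

Since $f$ is quadratic, this matrix is a submatrix of a slack matrix of the face in Proposition 5. Its positive semidefinite rank therefore bounds the size of every semidefinite formulation of the face from below (ibid., Proposition 1.10), and hence also that of $P(k,d,T)$. Choose $q$ as in (5). ∎

**Corollary 9.** *Let $d=2$ and $\mathrm{CU}_i(L)=L/(L+1)$ for all $i$. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no computable $g$ such that separation over $P(k,2,T)$ takes time $g(k)$ times a fixed polynomial in the input length.*

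*Proof.* Multicolored Clique asks whether a graph with $n$ color classes has a clique containing one vertex of each class. It is W[1]-hard with parameter $n$ (Fellows et al., 2009). By adding a class with a universal vertex if necessary, and then isolated vertices, we may assume that $n=2r$ and that each class has $q=2^\beta\ge2$ vertices.

Put $k=r+2$ and $T=112\,r^2q^2\beta$. Let $\xi_i$ select a vertex from class $i$. On the face of Proposition 5, the number of edges among the selected vertices is a linear function of $v$. This function and the equations of the face can be computed in polynomial time, and the vertices of the face have polynomial encoding length.

A separation algorithm for $P(k,2,T)$ gives one for the face. With polynomially many calls to it we can maximize the linear function (Grötschel et al., 1988). A clique exists exactly if the maximum is $\binom n2$. ∎

## 7 A Formulation of Nearly Optimal Size

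From now on, concavity need not be strict. With $D=k-d$, dynamic programming will give a network with $O((kT)^D)$ nodes, but about $T$ times as many arcs. The following lemma removes nearly all of this extra factor.

**Lemma 10.** *Let $\varphi$ be concave on $\{0,\dots,2n-2\}$. Consider the triples $(\mu,\nu,c)$ for which some nonnegative matrix $(\pi_{ij})_{0\le i,j<n}$ has row sums $\mu$, column sums $\nu$ and cost $\sum_{i,j}\pi_{ij}\varphi(i+j)\le c$. This set has an extended formulation of size $O(n\log 2n)$.*

*Proof.* Require $\mu,\nu\ge0$, with a common sum $\sigma$. For $i<i'$ and $j<j'$, concavity gives

$$
\varphi(i+j)+\varphi(i'+j')\le\varphi(i+j')+\varphi(i'+j).
$$

Under this Monge condition, the northwest corner rule yields a cheapest matrix (Hoffman, 1963).

The first $n-1$ partial sums of $\mu$ form a sorted list, and so do those of $\nu$. Merge these lists into $z_1\le\dots\le z_{2n-2}$. The northwest corner rule assigns the mass at level $u\in[0,\sigma)$ to a cell with $i+j=|\{l:z_l\le u\}|$. The minimum cost is therefore

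$$
\sigma\,\varphi(2n-2)+\sum_l w_lz_l,\qquad w_l=\varphi(l-1)-\varphi(l),\tag{6}
$$

and the weights $w_l$ are nondecreasing.

Feed the two lists into a merging network with $O(n\log2n)$ comparators (Batcher, 1968). Following Goemans (2015), replace a comparator with inputs $x,x'$ and outputs $y^-,y^+$ by the constraints

$$
y^-+y^+=x+x',\qquad y^+\ge x,\qquad y^+\ge x'.
$$

Let $y_1,\dots,y_{2n-2}$ be the final outputs, and require $c\ge\sigma\varphi(2n-2)+\sum_lw_ly_l$. Actual merging satisfies the comparator constraints and gives $y=z$. It remains to show that no solution gives a value below (6).

For any $l$, mark $l$ largest inputs so that the marks form a final segment of each list. Send the marks through the network as values $0$ and $1$. They end on the last $l$ outputs, and no comparator decreases the sum of the marked variables. Thus the last $l$ entries of $y$ sum to at least as much as those of $z$. The total sums are equal and $w$ is nondecreasing, so summation by parts gives $\sum_lw_ly_l\ge\sum_lw_lz_l$. ∎

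**Theorem 11.** *For $1\le d<k$ and all nondecreasing concave start-up cost functions,*

$$
\operatorname{xc}P(k,d,T)=O\big((kT)^{k-d}\log^2T\big),
$$

*with an absolute implied constant.*

*Proof.* A *record* $\tau$ lists some units, each with a stopping boundary in $\{0,\dots,T-1\}$. It is *full* if it lists $D=k-d$ units. We write $\tau+(i,a)$ for the record obtained by adding a new unit $i$ with boundary $a$.

*The network.* There is a node $(e,\tau)$ for each $e\in\{0,\dots,T\}$ and each record $\tau$ with fewer than $D$ units whose boundaries are all at most $e$. There is also one node for each full record. For full $\tau$, the notation $(e,\tau)$ refers to this single node. For each node $(e,\tau)$ with $\tau$ not full, and each unit $i$ not listed in $\tau$, we have

- a waiting arc $(e,\tau)\to(e+1,\tau)$ if $e<T$, one per node;
- a stopping arc $(e,\tau)\to(e,\tau+(i,e))$ if $e<T$;
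- a starting arc $(e,\tau+(i,a))\to(e,\tau)$ for each $0\le a<e$.

A starting arc costs $\mathrm{CU}_i(e-a)$ if $e<T$. All other costs are zero.

Let the time of a full record be its largest boundary, and the time of any other node $(e,\tau)$ be $e$. Time never decreases along an arc. At a fixed time, stopping arcs enlarge the record, and an entry removed by a starting arc cannot be restored. So the network is acyclic.

A path from $(0,\emptyset)$ to $(T,\emptyset)$ defines a schedule by

$$
v_i^t=1-\#\{\text{stops of }i\text{ at boundaries}<t\}+\#\{\text{starts of }i\text{ at boundaries}<t\}.\tag{7}
$$

This schedule is feasible, because no record lists more than $D$ units. The path may split a gap into adjacent pieces. Since $\mathrm{CU}_i$ is nonnegative and subadditive, the path costs at least $\sum_i\mathrm{DCU}_i(v_i)$.

Conversely, every feasible schedule has a path with exactly its cost. Process the starts at each boundary before the stops, and remove the units that are still offline at boundary $T$. Whenever the record is full, the next event is a start, so the required arc exists.

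Hence the unit flows from $(0,\emptyset)$ to $(T,\emptyset)$ give an extended formulation of $P(k,d,T)$, with $v$ defined linearly by (7) and $\mathrm{cu}$ at least the cost of the flow.

*Compression.* There are at most $2(kT)^{D-1}$ records that are not full. Each occurs in at most $T+1$ nodes, and each such node has at most $k+1$ outgoing arcs. This accounts for $O((kT)^D)$ arcs.

The remaining arcs have the form $\tau+(i,a)\to(e,\tau)$, where $\tau$ lists $D-1$ units. Group them by $(\tau,i)$ into at most $k(kT)^{D-1}$ bundles. In each bundle, keep the $T$ arcs with $e=T$. Partition the other pairs $a<e$ by the smallest dyadic interval containing both. This gives blocks

$$
a\in\{u-n,\dots,u-1\},\qquad e\in\{u,\dots,u+n-1\},
$$

with $O(T/n)$ blocks for each power of two $n<T$.

Flow conservation and (7) depend on the flow in a block only through its row and column sums. The existing arcs of a block form a product set, since $e$ is restricted only by $e<T$ and by the boundaries in $\tau$. We fix the sums of the missing columns to zero. The cost $\mathrm{CU}_i(e-a)$ is a concave function of $(u-1-a)+(e-u)$. Lemma 10 therefore replaces the flow variables of the block by $O(n\log2n)$ inequalities.

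Each bundle then needs $O(T\log^2T)$ inequalities, which proves the bound. ∎

**Corollary 12.** *For fixed $2\le d<k$ and increasing, strictly concave start-up costs, $\operatorname{xc}P(k,d,T)$ lies between $\Omega((T/\log T)^{k-d})$ and $O(T^{k-d}\log^2T)$. For $d=1$ and fixed $k\ge3$, it lies between $\Omega((T/\log T)^{k-2})$ and $O(T^{k-1}\log^2T)$.*

## 8 Conclusion

For a fixed number of units, equal period lengths, strictly concave start-up costs and a constant demand of at least two units, we have determined the size of an exact multi-unit model up to polylogarithmic factors. Every spare unit costs a factor of about $T$, and a compressed dynamic program is nearly optimal. The difficulty arises from the interaction of single-unit BTIs with tight demand constraints.

The bounds concern exact descriptions. They do not rule out small families of multi-unit cuts that work well in practice. The logarithmic gaps and the semidefinite exponent remain open, as does the exponent for $d=1$. The smallest open case is that of three units, at least one of which must be online.
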